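\documentclass[aps,pre,onecolumn,superscriptaddress,10pt]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath,enumerate}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\td}{\operatorname{td}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\z}{{\bf z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Input reconstruction in quantum reservoir computing:\\ a sharp Takens theorem with unknown inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum reservoir represents a time series faithfully only if its outputs distinguish its inputs. Earlier injectivity criteria involve the whole density matrix, whose size is exponential in the number of qubits, and have to be checked model by model. We determine how many expectation values are actually needed when a fixed algebraic encoding of $n$ input features is followed by a generic channel. If the encoding overwrites an input register, as amplitude encoding does, then $2n+1$ observables determine the input and the state from a finite window of outputs (one more suffices for singular encodings). If the encoding is invertible, as unitary encodings are, then $4n+1$ observables determine the state, and hence reveal as much as full tomography. Both statements hold for all input sequences and all initial states at once. Neither number depends on the size of the reservoir or on the strength of its dissipation, and neither can be lowered in general. In particular, the three Pauli expectation values of the input qubit make the filter of almost every amplitude-encoded reservoir injective.
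\end{abstract}

\maketitle

\section{Introduction}

In quantum reservoir computing (QRC), a time series drives a fixed open quantum system, and a simple readout is trained on the expectation values of some of its observables \cite{FN,CNY}. In finite dimensions these models are state-affine systems, and their echo state and fading memory properties are well understood \cite{MO23}. Such properties ensure that the reservoir forgets its initial condition. They do not ensure that the measured signal retains the information in the input.

Mart\'inez-Pe\~na and Ortega \cite{MO24} formulated this second requirement as the {\it injectivity of the reservoir filter}, the map from input sequences to output sequences. They related it to state-input invertibility \cite{Man}, proposed rank conditions to test it, and observed that it is necessary for learning dynamical systems through injective generalized synchronizations \cite{GHO,Hart}. They also singled out a family that contains many of the models in use, the {\it contracted-encoding channels}, in which an encoding $\cJ_\z$ is followed by a contractive channel $\cE$. Two questions remain after their work. Their conditions become hard to evaluate for large systems, so they do not tell us whether a typical reservoir is injective. Moreover, they refer to the complete density matrix, whereas an experiment records a few observables. Recent studies quantify the effect of restricted readouts on capacities and Volterra features \cite{JMH,KBK} and discuss input separability under monitoring \cite{MMGZ}, but these notions do not imply that all input sequences are distinguished.

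In this paper we answer both questions for the two standard types of encoding. The encoding is fixed and has $n$ input features, and the channel $\cE$ is generic. If the encoding overwrites an input register, then $2n+1$ observables make the filter injective, under a smoothness condition that the usual encodings satisfy. If the encoding is invertible, then $4n+1$ observables determine the sequence of density matrices, although the input is unknown. In both cases the reconstruction needs only a finite window of outputs, and the number of observables is optimal. The first number is the one in Whitney's embedding theorem. The second has a dynamical origin: two trajectories can separate at one step and merge at the next, and four input vectors are then available to hide a single state difference.

These results are embedding theorems in the spirit of Takens and Aeyels \cite{Takens,Aeyels}. The classical extensions of that theory to driven systems \cite{Stark,AV} compare states that receive the {\it same} input, and dynamical quantum tomography \cite{Kech} assumes that the evolution is known. For unknown inputs, there are finite-window estimators for linear systems without invariant zeros \cite{AB} and local rank tests for nonlinear systems \cite{Mart}. We need a global statement for a finite-dimensional family of systems with linear readouts. The usual transversality argument is then unavailable, since a linear map cannot be perturbed independently at linearly dependent states, and every long trajectory has such states.

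Our method is to let the complexified channel degenerate so that it acts on widely separated scales. Two trajectories with equal outputs then carry a bounded integer index, which is forced to decrease. The argument combines two classical ideas: Kleiman's dimension count for a general translate \cite{Kleiman}, and the degeneration of the diagonal of a flag variety into products of opposite Schubert varieties \cite{BB,Brion}. We prove the forms of them that we use.

The paper is organized as follows. Section~\ref{sec:def} fixes the setting and constructs the degeneration. In Sec.~\ref{sec:results}, Theorem~\ref{th:inv} treats invertible encodings and Theorem~\ref{th:rep} treats replacement encodings; Corollary~\ref{cor:filter} translates them into statements about filters, and Proposition~\ref{prop:sharp} shows that they are optimal. Section~\ref{sec:disc} discusses the scope of the results.

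\section{Notation, definitions, and preliminary discussion}\label{sec:def}

Let $\cH$ be a Hilbert space of finite dimension $d\ge2$ and let $\cB(\cH)$ be its space of operators. A channel is a completely positive trace-preserving map on $\cB(\cH)$. Inputs belong to a set $D_n\subset\mathbb R^n$, $n\geq1$. Given channels $\cE$ and $\cJ_\z$, $\z\in D_n$, and Hermitian operators $O_1,\dots,O_m$, we consider the system
\begin{equation}\label{eq:sys}
\rho_t=\cE\bigl(\cJ_{\z_t}(\rho_{t-1})\bigr),\qquad
{\bf y}_t=W\rho_t:=\bigl(\tr(O_1\rho_t),\dots,\tr(O_m\rho_t)\bigr).
\end{equation}
An {\it $L$-trajectory} is a solution of \eqref{eq:sys} for $|t|\le L$, with arbitrary inputs and an arbitrary initial density matrix $\rho_{-L-1}$.

\subsection{Encodings}

\begin{definition}
The encoding $\cJ$ is {\it algebraic} if $\{\cJ_\z\mid \z\in D_n\}$ is contained in a complex algebraic set of dimension at most $n$. It is {\it invertible} if each $\cJ_\z$ is invertible as a linear map. It is a {\it replacement encoding} if $\cH=\cH_{\rm in}\otimes\cH_{\rm mem}$, with both factors of dimension at least two, and
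\[
\cJ_\z(\rho)=\sigma(\z)\otimes\tr_{\rm in}\rho
\]
for some density matrices $\sigma(\z)$. An algebraic replacement encoding has $\sigma(D_n)\subset\cA$ for an algebraic set $\cA$ of unit-trace operators with $\dim\cA\le n$. We call it {\it regular} if $\cA$ can be chosen so that its closure in the projective space $\mathbb P\cB(\cH_{\rm in})$ is nonsingular at its traceless points.
\end{definition}

\begin{example}\label{ex:enc}
An encoding is algebraic if its matrix entries are semialgebraic functions of $\z$, or polynomials in $\cos(g_jz_j)$ and $\sin(g_jz_j)$ for fixed $g_1,\dots,g_n$. Thus a circuit of any size made of fixed unitary gates and Pauli rotations by the angles $g_jz_j$ is algebraic and invertible.

The amplitude encoding of Ref.~\cite{FN} replaces one qubit by the state $\sqrt{1-z}\,|0\rangle+\sqrt z\,|1\rangle$. These states lie on a great circle of the Bloch sphere, whose projective closure is a nonsingular conic, so the encoding is regular. Affine maps $\sigma$ are regular as well. So are tensor products of these encodings over several features, and their tensor powers, because Segre and Veronese maps are embeddings.
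\end{example}

\subsection{Generic channels and filters}

The channels form a convex body in the real affine space of maps that preserve trace and Hermiticity. A property holds for {\it generic} $\cE$, or generic $(\cE,W)$, if it holds outside the zero set of a nonzero polynomial. It then holds on an open dense set of full Lebesgue measure. This places no lower bound on the dissipation: for any channel $\cE_0$ and any $0<\kappa\le1$, a generic property holds for $(1-\kappa)\cE_0+\kappa\,\mathcal N$ when $\mathcal N$ is generic.

A generic channel has a positive definite Choi matrix. It is therefore a nontrivial mixture of the completely depolarizing channel with another channel, and it is a strict contraction of the density matrices in trace norm. In that case \eqref{eq:sys} has exactly one bi-infinite sequence of density matrices as a solution for each $\underline\z\in(D_n)^{\mathbb Z}$. We write $U(\underline\z)=(\rho_t)_{t\in\mathbb Z}$ for the {\it state filter} and $U^W(\underline\z)=({\bf y}_t)_{t\in\mathbb Z}$ for the {\it measured filter}. The states $U(\underline\z)_0$ are called {\it reachable}.

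\subsection{Dimension counts}

The proofs take place over $\mathbb C$ and ignore positivity and Hermiticity. Fix a countable algebraically closed field $\Bbbk\subset\mathbb C$ over which the algebraic set of the encoding is defined. For a tuple $\xi$ of vectors, projective points, and projective lines, $\td(\xi)$ denotes the transcendence degree over $\Bbbk$ of the field $\Bbbk(\xi)$ generated by their coordinates. For projective objects we use ratios of homogeneous or Pl\"ucker coordinates. We put $\td(\zeta/\xi)=\td(\xi,\zeta)-\td(\xi)$. A constructible set is a finite Boolean combination of algebraic sets. The following facts are standard \cite{Mum}.
\begin{enumerate}
\item[(D1)] If $\zeta$ lies in a constructible set of dimension $r$ defined over $\Bbbk(\xi)$, then $\td(\zeta/\xi)\le r$.
\item[(D2)] If $\xi$ is a limit of points of a constructible set $Z$ defined over $\Bbbk$, then $\td(\xi)\le\dim Z$. The inequality is strict if $\xi\notin Z$, because $\dim(\overline Z\setminus Z)<\dim Z$.
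\item[(D3)] Call a point $\theta$ of an affine space {\it free} if its coordinates are algebraically independent over $\Bbbk$. If a free $\theta$ lies in a constructible set of codimension $c$ defined over $\Bbbk(\xi)$, then $c\le\td(\xi)$, and equality implies that $\xi$ is algebraic over $\Bbbk(\theta)$. We say that $\xi$ {\it imposes $c$ conditions} on $\theta$.
\item[(D4)] Projections of constructible sets are constructible. A constructible subset of an affine space that is defined over $\Bbbk$ either lies in a hypersurface or contains every free point.
\end{enumerate}
Fact (D3) follows from (D1) and the identity $\td(\xi)-\td(\xi/\theta)=\td(\theta)-\td(\theta/\xi)$. Conditions on disjoint groups of coordinates of $\theta$ add up. Finally, the physical parameters are Zariski dense in their complexification, so a property that holds outside a complex hypersurface is generic in the sense above.

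\subsection{A degeneration of the channel}\label{sec:deg}

Let $Y=\cB(\cH)$, let $X$ be either $\cB(\cH)$ or $\cB(\cH_{\rm mem})$, and put $N=\dim X-1\ge3$. A basis $f=(f_0,\dots,f_N)$ of $X$ is {\it admissible} if $\tr f_N=1$ and its other elements are traceless. Given linear forms $e=(e_0,\dots,e_{N-1})$ on $Y$, set $e_N=\tr$ and
\begin{equation}\label{eq:Es}
E_sw=\sum_{j=0}^N s^{N-j}e_j(w)f_j,\qquad s=1,2,\dots
\end{equation}
For fixed $s$ and $f$, the assignment $e\mapsto E_s$ is an affine isomorphism, defined over $\Bbbk(f)$, onto the space of trace-preserving maps $Y\to X$.

The {\it level} of a point of $\mathbb PX$ is the largest $j$ for which its $f_j$-coordinate is nonzero. The points of level $j$ form a set of dimension $j$. A line in $\mathbb PX$ has exactly one point of minimal level $p$, which we call its {\it low point}, and all its other points have one and the same level $q>p$. The lines with given levels $p<q$ form a set of dimension $p+q-1$.

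Suppose that, for each $s$ and for finitely many times $t$, we are given unit-trace vectors $w_t,w'_t\in Y$. We omit $s$ from the notation and write
\[
x_t=E_sw_t,\qquad x'_t=E_sw'_t,\qquad u_t=w_t-w'_t,\qquad \delta_t=x_t-x'_t=E_su_t .
\]
We pass to a subsequence of $s\to\infty$ along which each difference that we consider is always zero or never zero, and along which all the projective points and lines that we consider converge. The limit of the projective point $[v]$ is denoted by $\bar v$.

If $\delta_t\ne0$, let $\ell_t$ be the limit of the lines through $[x_t]$ and $[x'_t]$, and let $p_t<q_t$ be its levels. It contains three {\it marked points} $\bar x_t,\bar x'_t,\bar\delta_t$, which may coincide. If $u_t\neq0$, let $\lambda_t$ be the limit of the lines through $[w_t]$ and $[w'_t]$. Its marked points $\bar w_t,\bar w'_t,\bar u_t$ are the respective {\it partners} of those of $\ell_t$.

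\begin{lemma}\label{lm:levels}
Let $\delta_t\neq0$, and write $p=p_t$, $q=q_t$.
\begin{enumerate}[(i)]
\item The forms $e_0,\dots,e_{p-1}$ vanish on $\lambda_t$, and $e_0,\dots,e_{q-1}$ have a common zero on $\lambda_t$. In this way $\lambda_t$ imposes $p+q-1$ conditions on $e$.
\item If a marked point of $\ell_t$ has level $q$, its partner is a common zero of $e_0,\dots,e_{q-1}$. Together with $\lambda_t$, it imposes $p+q$ conditions on $e$.
\item If two marked points of level $q$ have distinct partners, then $e_0,\dots,e_{q-1}$ vanish on $\lambda_t$, which imposes $2q$ conditions on $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $[v]\to\bar v$ and that $[E_sv]$ tends to a point of level $i$. For $j<i$, Eq.~\eqref{eq:Es} gives $s^{N-j}|e_j(v)|=O(s^{N-i}|e_i(v)|)$. Hence $|e_j(v)|=O(\|v\|/s)$, and $e_j$ vanishes at $\bar v$.

The map $E_s$ takes the line through $[w_t],[w'_t]$ bijectively onto the line through $[x_t],[x'_t]$. Every point of $\lambda_t$ is a limit of points on the former lines. Along a subsequence, their images tend to a point of $\ell_t$, whose level is at least $p$. Conversely, a point of $\ell_t$ of level $q$ is a limit of points whose preimages accumulate on $\lambda_t$. These two observations, and the same argument for the marked points, prove all the vanishing statements.

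Vanishing on a given line is two conditions on a linear form, and vanishing at a given point is one. The existence of a common zero of $e_p,\dots,e_{q-1}$ on a given line says that a $2\times(q-p)$ matrix has rank at most one, which has codimension $q-p-1$. The three counts follow.
\end{proof}

We also need to keep track of relative sizes. For two sequences of nonzero vectors $v,v'$ in a space $V$, write $[\hat v:\hat v']$ for the limit of $[v:v']$ in $\mathbb P(V\oplus V)$.

\begin{lemma}\label{lm:ratio}
Let $\bar v\ne\bar v'$. The three points $\bar v$, $\bar v'$, and $\overline{v-v'}$ are distinct if and only if $\hat v$ and $\hat v'$ are both nonzero. In that case $[\hat v:\hat v']$ is a rational function of the three points.
\end{lemma}

\begin{proof}
Either exactly one of $\hat v,\hat v'$ vanishes, or they are linearly independent representatives of $\bar v,\bar v'$. In both cases $\hat v-\hat v'$ is nonzero and represents $\overline{v-v'}$. This proves the first claim. For the second, decompose a representative of the third point along the first two.
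\end{proof}

\section{Results}\label{sec:results}

\subsection{Invertible encodings}

\begin{theorem}\label{th:inv}
Let $\cJ$ be an invertible algebraic encoding and let $m\ge4n+1$. Put $N=d^2-1$ and $L=\lceil 2N/(m-2n-2)\rceil$. For generic $(\cE,W)$, any two $L$-trajectories with the same outputs have the same state at time zero, whatever their inputs and initial states.
\end{theorem}

\begin{proof}
Let $X=Y=\cB(\cH)$ and $c=m-2n-2\ge 2n-1$. Let $\Gamma$ be the set of pairs $(x,Jx)$, where $\tr x=1$ and $J$ is an invertible trace-preserving element of the algebraic set of the encoding. It is constructible, and the fibers of both of its projections have dimension at most $n$. Consequently, the sets
\begin{align*}
Z&=\{(x,x',w,w')\mid x\ne x',\ w\ne w',\ (x,w),(x',w')\in\Gamma\},\\
Z_{\rm split}&=\{(w,w')\mid w\ne w',\ (x,w),(x,w')\in\Gamma\text{ for some }x\},\\
Z_{\rm merge}&=\{(x,x')\mid x\ne x',\ (x,w),(x',w)\in\Gamma\text{ for some }w\}
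\end{align*}
have dimensions at most $2N+2n$, $N+2n$, and $N+2n$, respectively.

Call a complex pair $(E,W)$, with $E$ trace-preserving, {\it bad} if the relations $(x_{t-1},w_t)\in\Gamma$, $x_t=Ew_t$ have two solutions on $|t|\le L$ such that $W\delta_t=0$ for $|t|\le L$ and $\delta_0\neq0$. It suffices to show that the bad pairs lie in a hypersurface. If they do not, then every free pair is bad, by (D4). Choose $(f,e,W)$ free, with $f$ admissible. For every $s$, the pair $(E_s,W)$ is then free and $E_s$ is invertible. Choose two solutions that make it bad, and take limits as in Sec.~\ref{sec:deg}.

\medskip\noindent{\it Step 1: a decreasing index.}
For $\delta_t\ne0$, consider the flags $\phi_t=(\bar\delta_t,\ell_t)$ and $\psi_t=(\bar u_t,\lambda_t)$. Let $\eta_t=1$ if $\bar\delta_t$ has level $q_t$, and $\eta_t=0$ otherwise. Define
\[
P_t=p_t+q_t-1+\eta_t .
\]
The point $\bar\delta_t$ is traceless, so its level is less than $N$, and therefore $0\le P_t\le2N-2$. By Lemma~\ref{lm:levels}, $\psi_t$ imposes $P_t$ conditions on $e$.

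Let $\beta_t=1$ if all the points of $\ell_t$ are traceless, and $\beta_t=0$ otherwise. The flags made of a traceless point and a line through it, with a given value of $\beta$, form a single orbit of the group of invertible trace-preserving maps. This orbit has dimension $2N-2-\beta$. Inside it, the flags with given $p,q,\eta$ relative to a fixed admissible basis form a set of dimension $p+q-1+\eta$. The same group acts simply transitively on the admissible bases. It follows that $\phi_t$ imposes $2N-2-\beta_t-P_t$ conditions on $f$. It also imposes the $m$ conditions $W\bar\delta_t=0$ on $W$.

Suppose that $\delta_t$ and $\delta_{t+1}$ are nonzero. Then $(\phi_t,\psi_{t+1})$ is a limit of pairs of flags coming from $Z$. If $\beta_t=1$, it is not itself such a pair. Facts (D2) and (D3) give
\[
(2N-2-\beta_t-P_t)+m+P_{t+1}\le\td(\phi_t,\psi_{t+1})\le2N+2n-\beta_t,
\]
that is,
\begin{equation}\label{eq:drop}
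P_{t+1}\le P_t-c .
\end{equation}

\medskip\noindent{\it Step 2: the states differ at no more than two consecutive times.}
Since $Lc>2N-2$, inequality \eqref{eq:drop} forces $\delta_t$ to vanish somewhere in $[-L,0]$ and somewhere in $[0,L]$. After shifting time, we have $\delta_0=\delta_{k+1}=0$ and $\delta_1,\dots,\delta_k\neq0$ for some $k\geq1$. Thus $(w_1,w'_1)\in Z_{\rm split}$, which gives $P_1\le\td(\psi_1)\le N+2n$. Since $E_s$ is invertible, we also have $(x_k,x'_k)\in Z_{\rm merge}$, which gives
\[
(2N-2-\beta_k-P_k)+m\le\td(\phi_k)\le N+2n-\beta_k ,
\]
or $P_k\ge N+c$. Together with \eqref{eq:drop}, these bounds yield $kc\le2n$. Hence $k\le2$.

\medskip\noindent{\it Step 3: the cases $k=1$ and $k=2$.}
We now fix one value of $s$ and take no limits. Let $\Xi$ be the tuple of the vectors $w_t,w'_t,x_t,x'_t$ with $1\le t\le k$. Let $r$ be the dimension of the span of the $w_t,w'_t$ in it, and let $r'$ be that of the span of the $u_t$, or equivalently of the $\delta_t$. The tuple $\Xi$ prescribes $E_s$ on a space of dimension $r$ and $W$ on a space of dimension $r'$. Since $(E_s,W)$ is free,
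\begin{equation}\label{eq:short}
Nr+mr'\le\td(\Xi).
\end{equation}
If $k=1$, this reads $2N+m\le\td(\Xi)\le\dim Z_{\rm split}+\dim Z_{\rm merge}\le2N+4n$, which is false.

Let $k=2$ and $\xi=(w_1,w'_1,w_2,w'_2,x_1,x'_1)$. We use the bounds $\td(w_1,w'_1)\le N+2n$ and $\td(x_1,x'_1/w_2,w'_2)\le2n$.
\begin{itemize}
\item If $r=4$, then $r'=2$, and the dimensions of $Z_{\rm split}$, $Z$, and $Z_{\rm merge}$ give $\td(\Xi)\le4N+6n<4N+2m$.
\item If $r=2$, then $w_2,w'_2$ lie on the affine line through $w_1,w'_1$, and $\xi$ determines $x_2,x'_2$ by linearity. Hence $\td(\Xi)\le N+4n+2<2N+m$.
\item If $r=3$ and $r'=2$, one of $w_2,w'_2$ lies in the affine plane through the other and $w_1,w'_1$. Hence $\td(\xi)\le2N+4n+2$. By linearity, one of $x_2,x'_2$ is determined by the other and $\xi$, so that $\td(\Xi)\le3N+4n+2<3N+2m$.
\item If $r=3$ and $r'=1$, then $u_2$ is a multiple of $u_1$, so that $\td(\xi)\le2N+4n+1$ and $\xi$ determines $\delta_2$. As $W\delta_2=0$, we have $\td(\delta_2)\ge m$. Therefore $\td(x_2,x'_2/\xi)\le\td(x_2,x'_2/\delta_2)\le N+2n-m<N$, and $\td(\Xi)<3N+4n+1\le3N+m$.
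\end{itemize}
Each case contradicts \eqref{eq:short}.
\end{proof}

\begin{remark}
The proof uses nothing about the encoding except the bound on the fibers of $\Gamma$. In particular, it does not use linearity in the state. The theorem therefore also holds for classical networks ${\bf x}_t=A\,\chi({\bf x}_{t-1}+B\z_t)+{\bf b}$, ${\bf y}_t=W{\bf x}_t$, in $\mathbb R^N$, $N\geq 3$, with the componentwise activation $\chi(v)=v/\sqrt{1+v^2}$, any fixed $B$, and generic $(A,{\bf b},W)$. A constant coordinate appended to ${\bf x}_t$ plays the role of the trace.
\end{remark}

\subsection{Replacement encodings}

For replacement encodings we can recover the input as well as the state, and the observables can be prescribed in advance. Reaching $2n+1$ requires a finer index, because the decrease in \eqref{eq:drop} disappears when $m\le2n+2$.

\begin{theorem}\label{th:rep}
Let $\cJ$ be a regular replacement encoding and let $m\ge2n+1$. Let $O_1,\dots,O_m$ be any observables that are linearly independent modulo $I\otimes\cB(\cH_{\rm mem})$. Put $N=(\dim\cH_{\rm mem})^2-1$ and $L=6N$. For generic $\cE$, any two $L$-trajectories with the same outputs satisfy
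\[
\sigma(\z_0)=\sigma(\z'_0)\qquad\text{and}\qquad\rho_0=\rho'_0 .
\]
If $m\ge2n+2$, the same holds for every algebraic replacement encoding.
\end{theorem}

\begin{proof}
Let $X=\cB(\cH_{\rm mem})$, $E=\tr_{\rm in}\circ\,\cE$, and $C=W\circ\cE$. The hypothesis on the observables says that $(\tr_{\rm in},W):Y\to X\oplus\mathbb C^m$ is onto. Hence the affine map $\cE\mapsto(E,C)$ takes the complex trace-preserving maps onto all the pairs with $E$ trace-preserving, and it suffices to prove the statement for $(E,C)$ outside a hypersurface. With $x_t=\tr_{\rm in}\rho_t$, $a_t=\sigma(\z_t)$, and $b_t=\sigma(\z'_t)$, two trajectories with the same outputs satisfy
\begin{equation}\label{eq:rep}
w_t=a_t\otimes x_{t-1},\quad w'_t=b_t\otimes x'_{t-1},\quad x_t=Ew_t,\quad x'_t=Ew'_t,\quad Cu_t=0\qquad(|t|\le L).
\end{equation}
Both conclusions follow from $u_0=0$.

Suppose that the theorem is false. By (D4), for every free $(E,C)$ the system \eqref{eq:rep} has a complex unit-trace solution with $a_t,b_t\in\cA$ and $u_0\ne0$. This time we take an admissible basis $f$ defined over $\Bbbk$ and choose $(e,C)$ free. We pick such a solution for each $(E_s,C)$ and take limits as in Sec.~\ref{sec:deg}.

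If $\delta_t\neq0$, let $\epsilon_t$ be $0$, $1$, or $2$ according to whether none, some but not all, or all of the marked points of $\ell_t$ have level $q_t$. For $-L-1\le t\le L$, define
\[
P_t=\begin{cases}p_t+q_t-1+\epsilon_t,&\delta_t\ne0,\\ N,&\delta_t=0.\end{cases}
\]
Since $\bar\delta_t$ is traceless, $0\le P_t\le2N-1$.

\medskip\noindent{\it Step 1: a lower bound.}
Let $u_t\ne0$ and put $\zeta_t=(\lambda_t,\bar w_t,\bar w'_t,\bar u_t)$. Set $\gamma_t=1$ if $\delta_t\ne0$, $\epsilon_t=2$, and $\bar w_t=\bar w'_t=\bar u_t$. Set $\gamma_t=0$ otherwise. Then
\begin{equation}\label{eq:lower}
m+P_t\le\td(\zeta_t)+\gamma_t .
\end{equation}
Indeed, $C\bar u_t=0$ gives $m$ conditions on $C$. If $\delta_t=0$, all of $e_0,\dots,e_{N-1}$ vanish at $\bar u_t$, which gives $N$ conditions on $e$. If $\delta_t\ne0$, Lemma~\ref{lm:levels} gives at least $P_t-\gamma_t$ conditions on $e$, because $2q_t\ge p_t+q_t+1$.

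\medskip\noindent{\it Step 2: an upper bound.}
We show that, whenever $u_t\ne0$,
\begin{equation}\label{eq:main}
m+P_t\le2n+1+P_{t-1}.
\end{equation}
Call $t$ {\it tight} if equality holds. We also show that, for a regular encoding, every tight $t$ has the following properties:
\begin{enumerate}
\item[(T1)] $\delta_{t-1}\neq0$ and $\td(\bar x_{t-1},\bar x'_{t-1})\ge P_{t-1}$;
\item[(T2)] $a_t$ and $b_t$ converge as vectors, and $\bar w_t,\bar w'_t,\bar u_t$ are distinct;
\item[(T3)] $\td(\zeta_t)=m+P_t$.
\end{enumerate}
In this step $x,x',\delta,\ell,p,q,\epsilon$ refer to time $t-1$, while $a,b,w,w',u,\lambda,\zeta,\gamma$ refer to time $t$. Note that $\bar w=\bar a\otimes\bar x$ and $\bar w'=\bar b\otimes\bar x'$. When $\delta\ne0$, let $\nu$ be the number of distinct points of level $q$ among $\bar x,\bar x'$. As $f$ is defined over $\Bbbk$, the line $\ell$ determines its low point, and so
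\begin{equation}\label{eq:cell}
\td(\ell,\bar x,\bar x')\le p+q-1+\nu .
\end{equation}

{\it Case A: $\delta=0$.} Here $a\ne b$ and $u=(a-b)\otimes x$. Thus $\zeta$ is determined by $\bar x$ and by the limits of $[a]$, $[b]$, $[a-b]$, and the line through them. By (D2), these limits have joint transcendence degree at most $2n$, and at most $2n-1$ if $\bar a=\bar b$. The latter holds when $\gamma=1$. Hence $\td(\zeta)+\gamma\le2n+N$, and \eqref{eq:main} is strict.

{\it Case B: $\delta\ne0$, $\bar w\ne\bar w'$, and $\nu\le\epsilon$.} Here $\gamma=0$. The points $\bar w,\bar w'$ span $\lambda$, and $\bar u\in\lambda$. By \eqref{eq:cell},
\[
\td(\zeta)\le\td(\bar a)+\td(\bar b)+\td(\bar x,\bar x')+1\le2n+P_{t-1}+1 .
\]
If $t$ is tight, these inequalities and \eqref{eq:lower} are equalities. Then $\bar a,\bar b$ are points of $\cA$ by (D2), so that $a,b$ converge. Also, $\bar u$ is transcendental over $\Bbbk(\bar w,\bar w')$, so it differs from both points. This gives (T1)--(T3).

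{\it Case C: $\delta\ne0$, $\bar w\ne\bar w'$, and $\nu>\epsilon$.} Again $\gamma=0$. Necessarily $\nu=2$ and $\epsilon=1$, so $\bar\delta$ is the low point and the three marked points of $\ell$ are distinct. By Lemma~\ref{lm:ratio}, $\hat x,\hat x'$ are linearly independent and $[\hat x:\hat x']$ is determined by $(\bar x,\bar x')$. With $[\hat a:\hat b]=\lim[a:b]$, we have $\bar u=[\hat a\otimes\hat x-\hat b\otimes\hat x']$. Therefore
\[
\td(\zeta)\le\td(\bar a,\bar b,[\hat a:\hat b])+\td(\bar x,\bar x')\le2n+(p+q+1)=2n+P_{t-1}+1 .
\]
If $t$ is tight, (D2) shows that $(\bar a,\bar b,[\hat a:\hat b])$ comes from a point of $\cA\times\cA$. Thus $a,b$ converge and $\hat a,\hat b\neq0$, and (T1)--(T3) follow.

{\it Case D: $\delta\ne0$ and $\bar w=\bar w'$.} Here $\bar a=\bar b$, $\bar x=\bar x'$, and $\nu\le\min(1,\epsilon)$. The point $\bar u$ lies on $\lambda$, and it equals $\bar w$ if $\gamma=1$. Hence
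\begin{equation}\label{eq:diag1}
\td(\zeta)+\gamma\le\td(\lambda,\bar w)+1 .
\end{equation}
To describe $\lambda$, choose affine charts around $\bar a$ and $\bar x$ by setting one coordinate equal to one. Let $a^\circ,x^\circ$ and $\tilde a,\tilde b,\tilde x,\tilde x'$ be the representatives of $\bar a,\bar x$ and $[a],[b],[x],[x']$ in these charts. Divide the identity
\[
\tilde a\otimes\tilde x-\tilde b\otimes\tilde x'=(\tilde a-\tilde b)\otimes\tilde x+\tilde b\otimes(\tilde x-\tilde x')
\]
by $\|\tilde a-\tilde b\|+\|\tilde x-\tilde x'\|$ and pass to the limit. We obtain a vector $\dot a\otimes x^\circ+a^\circ\otimes\dot x$, where $(\dot a,\dot x)\ne0$ and the chosen coordinates of $\dot a$ and $\dot x$ vanish. This vector is linearly independent of $a^\circ\otimes x^\circ$, and the two span $\lambda$.

If $\dot x\ne0$, its direction is determined by $\ell$. If $\dot a\neq0$, its direction is determined by the limit $\mu$ of the lines through $[a]$ and $[b]$. Since $\bar a=\bar b$, fact (D2) gives $\td(\bar a,\mu)\le2n-1$. If both are nonzero, their relative scale is one more parameter. Thus
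\begin{equation}\label{eq:diag2}
\td(\lambda,\bar w)\le(2n-1)+(p+q-1+\nu)+1\le2n+P_{t-1}.
\end{equation}
If $\dot a$ or $\dot x$ vanishes, there is no relative scale and the first inequality is strict; for $\dot a=0$ we use $\td(\bar a)\le n\le2n-1$. This proves \eqref{eq:main} in the last case.

It remains to exclude tightness in Case D when the encoding is regular. Tightness would require $\dot a,\dot x\ne0$, $\nu=\epsilon$, $\td(\bar a,\mu)=2n-1$, and equality in \eqref{eq:diag1}. If $\bar a$ were traceless, it would be a nonsingular point of the closure of $\cA$, and $\mu$ would be a tangent line there. This would give $\td(\bar a,\mu)\le(n-1)+(n-1)$. Hence $\tr a^\circ\neq0$. Since $\dot x\ne0$, the partial trace then maps $\lambda$ bijectively onto $\ell$. It takes $\bar w$ to $\bar x$ and, as $\tr_{\rm in}u=\delta$, it takes $\bar u$ to $\bar\delta$. Two possibilities are left.
\begin{itemize}
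\item If $\nu=\epsilon=1$, then $\bar\delta$ is the low point and differs from $\bar x$. So $\bar u$ is determined by $\lambda$ and differs from $\bar w$. Then $\gamma=0$ and \eqref{eq:diag1} is strict.
\item If $\nu=\epsilon=0$, then $\bar\delta=\bar x$ and $\bar u=\bar w$, so equality in \eqref{eq:diag1} requires $\gamma=1$. In that event $C$ and $e_0,\dots,e_{q_t-1}$ vanish at $\bar w$, which gives $m+q_t\le\td(\bar w)\le n+p$. Using $P_t\le2q_t$ and $2p\le P_{t-1}$, we get $m+P_t\le2n-m+P_{t-1}$, and \eqref{eq:main} is strict.
\end{itemize}

\medskip\noindent{\it Step 3: for a regular encoding and $m=2n+1$, no three consecutive times are tight.}
First let $t$ and $t+1$ be tight, so that $\delta_t\ne0$. We claim that $P_t=2i$ for an integer $i<N$ such that
\begin{equation}\label{eq:claim}
\bar x_t\text{ and }\bar x'_t\text{ have level }i,\quad\text{and}\quad e_0,\dots,e_{i-1}\text{ vanish on }\lambda_t .
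\end{equation}
By (T2) at time $t+1$ and Lemma~\ref{lm:ratio}, both components of $[\hat w_{t+1}:\hat w'_{t+1}]$ are nonzero. Since $a_{t+1},b_{t+1}$ converge, both components of $[\hat x_t:\hat x'_t]$ are nonzero too, and
\begin{equation}\label{eq:hat}
[\hat x_t:\hat x'_t]=[\tr_{\rm in}\hat w_{t+1}:\tr_{\rm in}\hat w'_{t+1}] .
\end{equation}

Suppose that at least two of the three marked points of $\ell_t$ have level $q_t$. Their partners are distinct by (T2) at time $t$. Lemma~\ref{lm:levels}(iii) and (T3) give $2q_t\le P_t$, which forces $\epsilon_t=2$ and $P_t=2q_t$. The claim holds with $i=q_t$, and $i<N$ because $\bar\delta_t$ has level $i$.

Otherwise, at least two marked points equal the low point. If $\bar x_t\neq\bar x'_t$, Lemma~\ref{lm:ratio} would make all three distinct. So $\bar x_t=\bar x'_t$, and this is the low point. Now (T1) at time $t+1$ gives $p_t+q_t-1+\epsilon_t\le p_t$. Hence $q_t=1$ and $p_t=P_t=0$, and the claim holds with $i=0$.

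Suppose now that $t$, $t+1$, and $t+2$ are tight. Then $P_t=P_{t+1}$, so \eqref{eq:claim} holds at both $t$ and $t+1$ with the same $i$. Each of $\zeta_t,\zeta_{t+1}$ imposes $m+2i$ conditions on $(C,e_0,\dots,e_{i-1})$, and each has transcendence degree $m+2i$ by (T3). By (D3), both are algebraic over the field $K=\Bbbk(C,e_0,\dots,e_{i-1})$. By Lemma~\ref{lm:ratio} and \eqref{eq:hat}, we can then choose the representatives $(\hat w_t,\hat w'_t)$ and $(\hat x_t,\hat x'_t)$ algebraic over $K$.

Let $f_i^*$ denote the $f_i$-coordinate. Equation \eqref{eq:Es} implies $f_i^*(x_t)\,e_i(w'_t)=f_i^*(x'_t)\,e_i(w_t)$ for every $s$. This identity is homogeneous in each of the pairs $(x_t,x'_t)$ and $(w_t,w'_t)$, so it passes to the limit:
\[
e_i\bigl(f_i^*(\hat x_t)\,\hat w'_t-f_i^*(\hat x'_t)\,\hat w_t\bigr)=0 .
\]
The vector in parentheses is nonzero, because $\hat x_t$ has level $i$ and $\hat w_t,\hat w'_t$ are linearly independent. It is also algebraic over $K$. But $i<N$, so the coefficients of $e_i$ are algebraically independent over $K$. This is a contradiction.

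\medskip\noindent{\it Step 4: conclusion.}
Consider consecutive times with $u_t\neq0$. If $m\ge2n+2$, inequality \eqref{eq:main} shows that the index drops at each of them. If $m=2n+1$ and the encoding is regular, it never increases, and by Step 3 it drops at least once in any three of them. Since $0\le P_t\le 2N-1$, there are fewer than $6N$ such times in a row. The maximal run $t_1\le0\le t_2$ therefore lies strictly inside $[-L,L]$, and $u_{t_1-1}=u_{t_2+1}=0$. Applying $E_s$ to the first vector and $\tr_{\rm in}$ to the second, we find $\delta_{t_1-1}=\delta_{t_2}=0$. Thus $P_{t_1-1}=P_{t_2}=N$. However, $t_1$ falls under Case A, so $P_{t_2}\le P_{t_1}<P_{t_1-1}$. This contradiction proves the theorem.
\end{proof}

\subsection{Injective filters and optimality}

\begin{corollary}\label{cor:filter}
Let $D_n$ be compact and let $\z\mapsto\cJ_\z$ be continuous.
\begin{enumerate}[(i)]
\item In the setting of Theorem~\ref{th:rep}, let $\sigma$ be injective. For generic $\cE$, there is a continuous map $R$ such that $(\z_t,\rho_t)=R({\bf y}_{t-L},\dots,{\bf y}_{t+L})$ along every trajectory. In particular, $U^W$ is injective.
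\item In the setting of Theorem~\ref{th:inv}, for generic $(\cE,W)$, there is a continuous map $R$ such that $\rho_t=R({\bf y}_{t-L},\dots,{\bf y}_{t+L})$ along every trajectory. Moreover, the following are equivalent: $U^W$ is injective; $U$ is injective; $\z\mapsto\cJ_\z(\rho)$ is injective for every reachable $\rho$.
\end{enumerate}
\end{corollary}

\begin{proof}
The $L$-trajectories form a compact space, so the map that sends them to their output windows is a quotient map onto its image. By the theorems, the quantities to be reconstructed are constant on its fibers. This gives $R$, and time invariance extends the formulas to all $t$. It also proves the injectivity in (i) and the first equivalence in (ii).

The second equivalence is the state-input invertibility argument of Ref.~\cite{MO24} together with its converse. A generic $\cE$ is invertible, so two input sequences with the same states satisfy $\cJ_{\z_t}(\rho_{t-1})=\cJ_{\z'_t}(\rho_{t-1})$ for all $t$. Conversely, let $\cJ_\z(\rho)=\cJ_{\z'}(\rho)$ with $\z\ne\z'$ and $\rho$ reachable. A past that reaches $\rho$, followed by either $\z$ or $\z'$ and then by a common future, gives two input sequences with the same states.
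\end{proof}

\begin{example}
Inject a scalar $z_t\in[0,1]$ into the first qubit of a register of at least two qubits by amplitude encoding (Example~\ref{ex:enc}). Apply a channel $\cE$ to the whole register, and record the three Pauli expectation values of the first qubit. For almost every $\cE$, this record determines every input sequence and the density matrix of all the qubits at every time.
\end{example}

\begin{remark}
{\it Learning dynamical systems.} Let a reservoir as in Corollary~\ref{cor:filter}(i) be driven by the observations $\z_t=\omega(\varphi^t(\xi))\in D_n$ of an invertible dynamical system $\varphi$. If $k$ consecutive observations determine the point $\xi$, then $k+2L$ consecutive outputs determine it too, and hence determine all future observations. One and the same reservoir has this property for all pairs $(\varphi,\omega)$. Once delayed outputs are allowed, this is a converse to the observation in Ref.~\cite{MO24} that injective synchronizations require injective filters.
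\end{remark}

We finally show that fewer observables fail on open sets of reservoirs, so that no genericity assumption can lower the two thresholds. The last part shows that outputs later than $t$ are in general needed to recover $\z_t$.

\begin{proposition}\label{prop:sharp}
In each of the following situations, the stated failure occurs for a nonempty open set of pairs $(\cE,W)$ in which $\cE$ is a strictly contractive channel.
\begin{enumerate}[(i)]
\item Let $d^2\ge4n+2$ and $m=4n$. For a suitable invertible polynomial encoding on $[0,1]^n$, two input sequences have the same image under $U^W$ and different images under $U$.
\item Let $\cH=\cH_{\rm in}^{\otimes r}$ with $r\ge3$, and let $m=2n$. For any replacement encoding such that $\sigma$ is an injective $C^1$ immersion on some nonempty open set, two constant inputs with $\sigma(\z)\ne\sigma(\z')$ have the same outputs.
\item For the same encodings as in (ii) and $m=n(r-1)$, two input sequences that agree for $t<0$ and have $\sigma(\z_0)\ne\sigma(\z'_0)$ give the same outputs for all $t\le0$.
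\end{enumerate}
\end{proposition}

\begin{proof}
We use the following observation three times. Let $\delta(\theta;\cE)$ be a Hermitian state difference that depends in a $C^1$ manner on $\theta\in\mathbb R^m$ and on $\cE$. Suppose that $\delta$ and its $m$ partial derivatives in $\theta$ are linearly independent at $(\theta_0;\cE_0)$. Choose $W_0$ with $W_0\delta=0$ and $W_0\,\partial_\theta\delta$ invertible at that point. By the implicit function theorem, $W\delta=0$ has a solution with $\delta\ne0$ for every $(\cE,W)$ near $(\cE_0,W_0)$. Every neighborhood of a channel contains a nonempty open set of strictly contractive channels. The inputs below are constant in the remote past, where the state is a fixed point. This fixed point is $C^1$ in the parameters because, at $\cE_0$, the state map does not have the eigenvalue one on traceless operators.

\smallskip\noindent{\it (i)} Take $\cE_0$ to be the identity and
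\[
\cJ_\z(A)=\alpha(\z)A+\tr(A)\bigl[(1-\alpha(\z))I/d+g(\z)\bigr],
\]
where $\alpha$ is a real polynomial and $g$ is a polynomial with traceless Hermitian values. This is an invertible channel if $0<\alpha\le1/2$ and $\|g\|\le1/(2d)$ in operator norm. Writing $\rho=I/d+x$, the dynamics is $x\mapsto\alpha(\z)x+g(\z)$.

Let $N=d^2-1$, and choose distinct interior points ${\bf c}_0,\dots,{\bf c}_N,\z_1,\z'_1,\z_2,\z'_2$ of the cube. We prescribe values and first derivatives there by Hermite interpolation. Let $\alpha=\kappa(1+Q^2)$ with $\kappa>0$ small, where $Q$ equals $1$ at $\z_1,\z_2$, equals $0$ at the other points, and has zero differential at all of them. Let $g$ vanish at all the points, except that $g(\z_1)=v$ and $g(\z'_2)=2\kappa v$. Require that the vectors $\partial_1g({\bf c}_j)$, $1\le j\le N$, form a basis of the traceless Hermitian operators. Require also that $v$ and the $4n$ partial derivatives of $g$ at $\z_1,\z'_1,\z_2,\z'_2$ be linearly independent, which is possible since $N\ge4n+1$. Multiplying $g$ and $v$ by a small constant preserves these properties and enforces the bound on $\|g\|$.

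Feed the past $\dots,{\bf c}_0,{\bf c}_0,{\bf c}_1,\dots,{\bf c}_N$, followed by $\z_1,\z_2$ or by $\z'_1,\z'_2$. Then $x_0=0$, $\delta_1=v$, and $\delta_2=0$. The first components of the inputs ${\bf c}_1,\dots,{\bf c}_N$ are local coordinates for $x_0$. Vary these components and the last four inputs, and write $dg_j,dg'_j$ for the resulting variations of $g$ at $\z_j,\z'_j$. We find
\[
d\delta_1=\kappa\,dx_0+dg_1-dg'_1,\qquad
d\delta_2=3\kappa^2dx_0+\kappa(2\,dg_1-dg'_1)+dg_2-dg'_2 .
\]
The equation $\delta_2=0$ can thus be solved locally for the $N$ components in terms of $\theta=(\z_1,\z'_1,\z_2,\z'_2)$ and $\cE$. On its solution set,
\[
d\delta_1=\tfrac13\,dg_1-\tfrac23\,dg'_1-\tfrac1{3\kappa}(dg_2-dg'_2).
\]
The observation applies to $\delta_1$. We continue both sequences with the same inputs. Their states then differ only at time $1$, and their outputs never differ.

\smallskip\noindent{\it (ii)} Let $\cE_0$ be the cyclic shift that moves the first tensor factor to the last place. Then $\rho_t=\sigma(\z_{t-r+1})\otimes\dots\otimes\sigma(\z_t)$. For distinct $\z,\z'$ in the given open set, take $\theta=(\z,\z')$ and $\delta=\sigma(\z)^{\otimes r}-\sigma(\z')^{\otimes r}$. The operator $\sigma(\z)$ and its $n$ traceless partial derivatives are linearly independent, and hence so are $\sigma(\z)^{\otimes r}$ and its derivatives. Complete $\sigma(\z),\sigma(\z')$ to a basis of $\cB(\cH_{\rm in})$. In the product basis, $\sigma(\z)^{\otimes r}$ and its derivatives involve only tensors with at least $r-1$ factors equal to $\sigma(\z)$. The analogous statement holds for $\z'$, and the two sets of tensors are disjoint because $r\ge3$. The observation therefore applies.

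\smallskip\noindent{\it (iii)} With the same $\cE_0$ and with inputs in the given open set, take $\theta=(\z_{-r+1},\dots,\z_{-1})$ and
\[
\delta=\sigma(\z_{-r+1})\otimes\dots\otimes\sigma(\z_{-1})\otimes\bigl(\sigma(\z_0)-\sigma(\z'_0)\bigr).
\]
This operator and its $n(r-1)$ partial derivatives are distinct elements of a product basis, so the observation applies once more.
\end{proof}

\begin{remark}
The windows in Theorems~\ref{th:inv} and~\ref{th:rep} have the optimal order in $N$ for fixed $m$. For a fixed constant input and generic $\cE$, the state map is invertible on the $N$-dimensional space of traceless elements of $X$. The $(2L+1)m$ outputs are linear in the initial difference and must detect it, so $(2L+1)m\ge N$.

Also, Theorem~\ref{th:inv} cannot be strengthened to recover the input. Take $g(\z_1)=0$ in the construction of part (i). Then $\delta_1=0$ and $\partial\delta_1/\partial x_0$ is invertible, so even the state filter is noninjective for an open set of channels.
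\end{remark}

\section{Discussion}\label{sec:disc}

For a generic contracted-encoding reservoir, the number of observables needed for a faithful representation is set by the number of input features and not by the number of qubits. With a regular and injective replacement encoding, filter injectivity is automatic and survives the restriction to $2n+1$ observables. With an invertible encoding, information can be lost in the state itself. Corollary~\ref{cor:filter} says exactly when this happens, and it shows that $4n+1$ observables lose nothing further. The cost of measuring so little is paid in time. The decoder looks at a window whose length is proportional to the dimension of the operator space, and Proposition~\ref{prop:sharp}(iii) shows that it must in general wait. This is why our filters act on bi-infinite sequences. For left-infinite sequences, Theorem~\ref{th:rep} recovers all but the last $L$ inputs.

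The results have three limitations. First, they concern exact expectation values of a known reservoir. The decoder is continuous, but we give no bound on its conditioning, its computational cost, or the number of shots that it needs. Second, genericity refers to the set of all channels. It covers almost every weak perturbation of a given model, but not lower-dimensional families such as unitary evolutions or Ising models with local noise. Third, the encoding must be algebraic. For an evolution generated by an input-dependent Hamiltonian or Lindbladian, Theorem~\ref{th:inv} applies with $n$ replaced by the dimension of the Zariski closure of the encoding, which may be larger. It remains open whether the same thresholds hold for all analytic encodings and for Haar-random unitary dynamics with a replacement encoding, and whether singular replacement encodings ever need the additional observable.

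\end{document}
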